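# A Sharp Threshold for Sparse Path Dependency in Wide Networks with Skip Connections

Claude

*Autonomous unpublished manuscript*

**Abstract:** A basis path set determines every path value of a neural network, but a single value may depend on many basis paths. We determine when a random path set represents the other paths sparsely. The network has fixed depth $L\ge3$, layer widths proportional to $n\to\infty$, fully connected consecutive layers, and any fully connected skip blocks other than input-to-output. Paths are sampled independently, with a factor of order $n^{-1/2}$ for each edge. The threshold is $\rho=1$, where $\rho$ is the limiting operator norm of an explicit Gaussian linear network with the same architecture. If $\rho>1$, four-path exchanges generate every path whose edges have been sampled, and each such path is a signed sum of $O(\log n)$ sampled paths. If $\rho<1$, almost every path needs $n^{\Omega(1)}$ sampled paths. In that case, iterating all dependencies among at most $n^\beta$ paths, for a small constant $\beta>0$, enlarges the sample only by a constant factor, and exchanges alone attain the same factor. For uniform sampling the threshold is given in closed form.

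# 1 Introduction

The value of a path in a ReLU network is the product of its weights, and it is unchanged when neurons are rescaled. The $\mathcal G$-SGD algorithm of Meng et al. [1] trains the values of a basis path set, from which all other path values follow. The size of such a set is known for every acyclic architecture [1,2]. Zhu et al. [3] studied its construction in networks with unequal widths and skip connections. They traced path dependency to relations among four paths that exchange their parts.

Two questions lie behind that work. How much of path dependency do four-path exchanges explain? How does the answer depend on the architecture? Rank does not settle them, because it ignores how many paths a dependency involves. We answer both questions for random path sets in wide networks of fixed depth.

Take first a network with $L\ge3$ weight layers, width $n$ and no skip connections. A uniform sample of $O(n^2\log n)$ paths already contains a basis path set. Yet almost no path has a sparse representation until the sample size reaches

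$$\sqrt{\frac{(L-2)^{L-2}}{(L-1)^{L-1}}}\;\; n^{L/2+1}.$$

At any fixed fraction of this size, all sparse dependencies together yield fewer than four times as many paths as were sampled. At any fixed multiple greater than one, exchanges yield all $n^{L+1}$ paths.

The closest results we know are the Fuss–Catalan thresholds of Lubetzky and Peled [4] for stacked triangulations, and of Bartha, Kolesnik, Kronenberg and Peled [5] for clique bootstrap percolation. They too find tree-like witnesses and constant-factor growth below the threshold. Each treats one fixed local rule, whereas our lower bound covers all linear dependencies up to a polynomial size at once.

Propagation from random entries of a rank-one tensor is studied in [6]. The exponent $L/2$ is the birthday exponent familiar from sparse parity checks [7,8] and from the collapse of random groups [9]. For unstructured parity checks, the size of the shortest dependency trades off gradually against density [7,8]. Our proofs use Stallings' description of subgroups of free groups [10], the Wick expansion, and strong convergence of random matrices [11,12]. They also use sprinkling on a graph of large susceptibility, as in [13].

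The paper contributes: (i) the sharp threshold for sparse path representation, with unequal widths and skip connections; (ii) a proof that, in this model, exchanges are asymptotically as powerful as all sparse dependencies together; (iii) the same threshold for predicting a path value from few sampled values, and for determining path compositions when edges carry invertible maps that need not commute.

## 2 Preliminary

Fix $L\ge3$ and a set $\mathcal E$ of *blocks* $(l,l')$ with $0\le l<l'\le L$. We assume that $\mathcal E$ contains every $(l,l+1)$ and does not contain $(0,L)$. The network $G$ has layers $O^0,\dots,O^L$ of sizes $n_l=(c_l+o(1))n$, with fixed $c_l>0$. It has all edges from $O^l$ to $O^{l'}$ for $(l,l')\in\mathcal E$. Each block has a fixed *rate* $\sigma_{ll'}>0$, also written $\sigma_e$ for an edge $e$ in the block.

Let $P$ be the set of paths from $O^0$ to $O^L$. An edge is *terminal* if it meets $O^0$ or $O^L$, and *interior* otherwise. "With high probability" (w.h.p.) refers to $n\to\infty$. Constants may depend on all the fixed data, and $C$ may change between occurrences.

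**Definition 1** (substructure, head, tail) The *substructure* of a path is its sequence of layers. A *head* at a hidden node $v$ is a path from $O^0$ to $v$. A *tail* at $v$ is a path from $v$ to $O^L$. An edge, head, tail or path is *underlying* if it skips no layer.

**Definition 2** (representation size) Fix any field, and identify paths with their edge incidence vectors. For $B\subseteq P$ and $r\in P$, let $s(r)$ be the least number of members of $B$ whose span contains $r$, or $\infty$ if there are none. Let $\mathrm{cl}_k(B)$ be the smallest superset of $B$ that contains every path in the span of at most $k$ of its members.

The real field governs the magnitudes of path values, and $\mathbb F_2$ governs their signs. A representation by path addition and removal, as in [3], is valid over every field.

**Definition 3** (exchange closure) Let $a,a'$ be heads and $b,b'$ be tails at the same node. An *exchange* produces $a'b'$ from $ab$, $a'b$ and $ab'$. The closure of $B$ under exchanges is $\mathrm{ex}(B)$.

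Since $a'b'=a'b+ab'-ab$, we have $\mathrm{ex}(B)\subseteq\mathrm{cl}_3(B)$.

**Definition 4** (Gaussian network) For an integer $D$, take hidden layers of sizes $\lceil c_lD\rceil$, $1\le l\le L-1$. Let $W$ be a square matrix indexed by their nodes. Its entries from layer $l$ to layer $l'$ are independent $N(0,\sigma_{ll'}^2/D)$ variables if $(l,l')\in\mathcal E$, and zero otherwise. Let $A$ and $Z$ be diagonal, with entries $\sqrt{c_0}\,\sigma_{0l}$ and $\sqrt{c_L}\,\sigma_{lL}$ on layer $l$, where absent blocks have rate zero. Put

$$M_D=A(I-W)^{-1}Z=A(I+W+\dots+W^{L-2})Z.$$

**Definition 5** (tour) Consider a tree whose vertices are labelled by layers, whose edges belong to blocks, and whose input and output vertices are leaves. A *$k$-tour* is such a tree with a closed walk

$$p_1p_2^{-1}p_3\cdots p_{2k}^{-1}$$

that uses each edge exactly twice, where each $p_i$ is a directed input–output path. Its *weight* is $\prod_{\text{vertices}}c_l\prod_{\text{edges}}\sigma_e^2$. Let $\tau_k$ be the total weight of $k$-tours, up to isomorphism. Let $\tau_k^*$ be the total weight of those with $p_1$ underlying.

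We use three published results.

**Fact 1** There is $\rho>0$ such that $\|M_D\|\to\rho$ in probability and $\tau_k^{1/2k}\to\rho$.

Indeed, $M_D$ is a polynomial in a GOE matrix and the projections onto the layers. Strong asymptotic freeness of GOE and deterministic matrices [12, §4.2] says that $\|M_D\|^2$ converges to the top of the support of the limiting spectral distribution of $M_DM_D^{\mathsf T}$. The usual moment expansion keeps only the walks that traverse a tree twice, so $D^{-1}\mathbb E\operatorname{tr}(M_DM_D^{\mathsf T})^k\to\tau_k$. The factors $A^2$ and $Z^2$ supply the weights of the leaves and their edges. We call $\rho$ the *gain*.

**Fact 2** [14] Without skip connections, $g(z)=\sum_{k\ge1}\tau_kz^k$ satisfies

$$g=\xi z\prod_{l=1}^{L-1}(c_l+g),\qquad \xi=c_0c_L\prod_{l=1}^L\sigma_{l-1,l}^2 .$$

This is the Fuss–Narayana equation for the moments of a product of rectangular Gaussian matrices.

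**Fact 3** [15] With probability tending to one as $y\to\infty$, the random graph $G(y,2/y)$ has a component with at least $y/2$ vertices and diameter $O(\log y)$.

# 3 Problem Statement

### 3.1 *Sparse Path Representation* Problem

For a path, head or tail $p$, put

$$\pi(p)=\prod_{e\in p}\frac{\sigma_e}{\sqrt n}.$$

Let $B$ contain each $p\in P$ independently with probability $\pi(p)$. The problem is to find the paths for which $s(r)$ is small, and to decide whether exchanges produce them.

We have $|P|=\Theta(n^{L+1})$. Writing $\sigma_*=\prod_l\sigma_{l-1,l}$, we also have w.h.p.

$$|B|\sim\mathbb E|B|\sim n^{L/2+1}\tau_1^*/\sigma_*.\tag{1}$$

The question is about sparsity, since a representation can exist at a much smaller sample size.

**Property 1** Without skip connections, $O(n^2\log n)$ uniformly random paths span $P$ w.h.p. Hence $B$ contains a basis path set w.h.p., whatever the value of $\rho$.

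**Proof:** Let $d=O(n^2)$ be the rank of $P$. A subspace of dimension $d-i$ misses at least $i$ members of every basis path set. Apply a random permutation of each layer to a fixed basis. Each member becomes a uniform path, so a uniform path leaves the subspace with probability at least $i/d$. After $N$ samples the expected codimension is therefore at most $d(1-1/d)^N$. ∎

### 3.2 The Shape of a Path Dependency

Regard a path as a word in the free group on the edges. Let $\langle B\rangle$ be the subgroup generated by $B$. The next claim is a case of the classical theory of Stallings [10] and Angluin [16], and we include its proof.

**Claim 1** For any $B\subseteq P$ and $r\in P$, the following are equivalent.

1. $r\in\mathrm{ex}(B)$.
2. $r\in\langle B\rangle$.
3. Any two assignments of elements of a group to the edges that have the same products along all paths of $B$ have the same product along $r$.

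In 3 it suffices to consider finite permutation groups.

**Proof:** The identity $a'b'=(a'b)(ab)^{-1}(ab')$ gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear.

Suppose $r\notin\mathrm{ex}(B)$. For a head $a$, let $T(a)=\{b:ab\in\mathrm{ex}(B)\}$. By closure under exchanges, two such sets are equal or disjoint. Take the nonempty ones as states, together with a state $*$. Each edge $e$ defines a partial map on the states:

- an input edge sends $*$ to $T(e)$, if this is nonempty;
- an interior edge sends $T$ to $\{b:eb\in T\}$, if this is nonempty;
- an output edge sends $T$ to $*$, if $e\in T$.

These maps are injective by disjointness. A path can be followed from $*$ exactly when it lies in $\mathrm{ex}(B)$, and it then returns to $*$.

Add fresh states so that $r$ can be followed from $*$ to a fresh state. Extend all the maps to permutations $\varphi_e$, and add a state $\infty$ fixed by all of them. Conjugate each $\varphi_e$ by the transposition $(*\ \infty)$ to get a second assignment. The two products along a path agree exactly when the first fixes $*$. So they agree on $B$ and differ on $r$. ∎

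To *open* a tour, replace its initial leaf by two leaves, $x$ on $p_1$ and $x'$ on $p_{2k}$. Their common neighbour is the *base*. A *copy* of a tour or opened tour is an injective, layer-preserving embedding of its tree in $G$.

For a set $U$ of the paths $p_i$, let $V(U)$ be the number of vertices they cover and $\Lambda(U)$ their total length. We omit $U$ when it contains all the paths. Thus $V-\Lambda/2$ equals $1$ for a tour and $2$ for an opened tour.

**Claim 2** Let $U$ be a nonempty set of paths of an opened tour, or a nonempty proper set of paths of a tour. Suppose its indices form $a$ maximal intervals, taken cyclically for a tour. Then $V(U)-\Lambda(U)/2\ge1+a$.

**Proof:** Every edge lies on at most two members of $U$. Each end of an interval gives a terminal edge lying on only one. So $U$ covers at least $\Lambda(U)/2+a$ edges, and these edges form a forest. ∎

General dependencies need not be trees. We describe them as follows.

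**Definition 6** (pattern) Take $t$ abstract paths with specified substructures, one of them the *root*. Partition their edge occurrences into classes of size at least two. Each class must consist of occurrences of one block on distinct paths. Glue each class into one edge, making no other identifications. If the resulting graph is connected, we call these data a *pattern*.

Let the graph have $V$ vertices and $E$ edges, and let $\Lambda$ be the total length of the paths. The *weight* and *defect* of the pattern are

$$w=\prod_{\text{vertices}}c_l\prod_{\text{occurrences}}\sigma_e,\qquad j=\Lambda+2-2V=(\Lambda-2E)+2(E+1-V).$$

Both terms in the last expression are nonnegative.

**Claim 3** Every path $r$ with $s(r)=t-1$, where $3\le t<\infty$, is the image of the root of a pattern with $t$ paths whose other paths map to distinct members of $B$. Fix a pattern whose root has $\ell$ edges and rate product $\sigma(r)$. The expected number of paths arising from it is at most

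$$(1+o(1))^t\,n^{1+\ell/2-j/2}\,w/\sigma(r),\tag{2}$$

where the $o(1)$ does not depend on the pattern.

**Proof:** Take a smallest $S\subseteq B$ spanning $r$. Then $S\cup\{r\}$ is a minimal dependent set. So each of its edges is used at least twice, and it cannot be split into two nonempty parts with no common edge. Grouping equal edges gives a pattern.

There are at most $((1+o(1))n)^V\prod c_l$ layer-preserving maps of the vertices into $G$, and $V\le Lt$. When the non-root images are distinct, they all lie in $B$ with probability $n^{-(\Lambda-\ell)/2}$ times the product of their rates. Substitute $V=\Lambda/2+1-j/2$. ∎

# 4 The Sharp Threshold

Each unit of defect costs a factor $n^{-1/2}$ in (2). Appendix A shows that it gains only a polynomial in $t$. Sparse dependencies are therefore dominated by tours, whose total weight grows like $\rho^t$.

**Theorem 1** Suppose $\rho<1$ in the model of Section 3.1. There are $\beta,C>0$ such that, over any fixed field, the following hold w.h.p.

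(a) Every path satisfies $s(r)\le C\log n$ or $s(r)>n^\beta$. The paths of the first kind form $\mathrm{cl}_{n^\beta}(B)$.

(b) Both $\mathrm{ex}(B)$ and $\mathrm{cl}_{n^\beta}(B)$ have $(\gamma+o(1))|B|$ members, where $\gamma=\sum_{k\ge1}\tau_k^*/\tau_1^*<\infty$. In particular they contain only a fraction $O(n^{-L/2})$ of all paths.

**Proof:** Fix $\varepsilon>0$. By Claim 3 and Lemma 2 (in Appendix A), the expected number of paths arising from patterns with $t$ paths, defect $j$ and root length $\ell$ is at most

$$n^{1+\ell/2-j/2}(\rho+\varepsilon)^t(C_1t)^{C_1(j+1)}.\tag{3}$$

Choose $\beta>0$ so that $(C_1t)^{C_1}\le\sqrt n/2$ for $t\le n^{2\beta}+1$ and large $n$. For such $t\ge3$, summing over $j$ and $\ell$ gives

$$\mathbb E\,\#\{r:s(r)=t-1\}\le C\,n^{1+L/2}\,t^{C_1}(\rho+\varepsilon)^t.\tag{4}$$

Bounds (3) and (4) hold for every value of $\rho$. From now on take $\rho+\varepsilon<1$.

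(a) By (4), for a large constant $C$, w.h.p. no path has $C\log n<s(r)\le n^{2\beta}$. Let $K=\{r:s(r)\le C\log n\}$. A path spanned by at most $n^\beta$ members of $K$ has $s(r)\le Cn^\beta\log n\le n^{2\beta}$, and so lies in $K$. Hence $K=\mathrm{cl}_{n^\beta}(B)$ w.h.p.

(b) The series for $\gamma$ converges by Fact 1. By (3), patterns with $j\ge1$ or $\ell<L$ contribute $O(n^{(L+1)/2})$ to $\mathbb E|K|$. Patterns with $j=0$ are tours, by Lemma 1 (in Appendix A). The paths with $s(r)=1$ are the members of $B$. So (1), (2) and dominated convergence give

$$\mathbb E|K|\le(\gamma+o(1))\,\mathbb E|B|.\tag{5}$$

For the lower bound, let $N_k$ count copies of $k$-tours with $p_1$ underlying and $p_2,\dots,p_{2k}\in B$. A closed walk in a tree is trivial in the free group, so $p_1\in\mathrm{ex}(B)$ by Claim 1. For fixed $k$,

$$\mathbb EN_k\sim n^{1+L/2}\tau_k^*/\sigma_*.$$

The variable $N_1$ is binomial. For $k\ge2$, consider pairs of copies whose required paths overlap in a nonempty set $U$. Sharing $U$ fixes $V(U)$ vertices and saves a probability of order $n^{-\Lambda(U)/2}$. By Claim 2, these pairs contribute $O(n^{-2})(\mathbb EN_k)^2$ to the second moment. Thus $N_k\sim\mathbb EN_k$ w.h.p.

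Next condition on the presence of one counted copy. Consider a different copy, of at least the same order, with the same $p_1$. Let $U$ be the set of its paths that occur in the first copy. In any copy each path determines the next through their common leaf, so $U$ is a proper subset. By Claim 2, the expected number of second copies of a given order is at most a constant times

$$\max_U\, n^{V-V(U)-(\Lambda-\Lambda(U))/2}\le n^{-1}.$$

So for fixed $k_0$, almost all copies of order at most $k_0$ have different first paths. Letting $k_0\to\infty$ shows that $|\mathrm{ex}(B)|\ge(\gamma-o(1))|B|$ w.h.p. Since $\mathrm{ex}(B)\subseteq K$ w.h.p., this lower bound and (5) force both sizes to be $(\gamma+o(1))|B|$ w.h.p. ∎

Let $P_B$ be the set of paths each of whose edges lies on a member of $B$. No path outside $P_B$ is in the span of $B$.

**Theorem 2** Suppose $\rho>1$ in the model of Section 3.1. There is $C>0$ such that the following hold w.h.p.

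(a) $\mathrm{ex}(B)=P_B$, and this set contains every path with at least three edges. Each $r\in P_B$ is a product, in the free group, of at most $C\log n$ members of $B$ and their inverses. Hence $s(r)\le C\log n$ over every field.

(b) Over any fixed field, all but a fraction $o(1)$ of the paths have $s(r)\ge C^{-1}\log n$.

**Proof:** Call an element of the free group *short* if it is a product of $O(\log n)$ members of $B$ and their inverses. The implied constant is uniform, and is enlarged only a bounded number of times. A *bundle* of heads at a node is a set of heads for which every $a\,a'^{-1}$ is short. Bundles of tails are defined using $b^{-1}b'$.

By Lemma 3 (in Appendix B), a positive fraction of some hidden layer carries bundles of $\Omega(n)$ input edges. Apply Lemma 4 (in Appendix B) three times.

1. Forwards: a positive fraction of $O^{L-1}$ carries bundles of $\Omega(n)$ output edges.
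2. Backwards: since $L-1>1$, at every node of $O^1$ all input edges form a bundle.
3. Forwards: every underlying path is short.

It remains to treat skip edges. Fix an underlying head $a_v$ at each hidden node, and let $a_v$ be the identity at input and output nodes. For $e=(u,v)$ put $\hat e=a_u\,e\,a_v^{-1}$. Every path is the product of the elements $\hat e$ along it.

If $e$ is underlying, then $\hat e$ is an underlying path or a quotient of two, so it is short. It follows that $\hat e$ is short whenever some member of $B$ consists of $e$ and underlying edges.

For $e$ in block $(l,l')$, paths of this form have $\ell=l+1+L-l'$ edges. There are $\Theta(n^{\ell-1})$ of them, each sampled with probability $\Theta(n^{-\ell/2})$. If $\ell\ge3$, one is sampled with probability $1-e^{-\Omega(\sqrt n)}$, so w.h.p. this holds for all such $e$ at once. If $\ell=2$, the block is $(0,L-1)$ or $(1,L)$. Every path through $e$ then has two edges and has the required form.

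Thus every path in $P_B$ is short, and $P_B$ contains all paths with at least three edges. Claim 1 completes (a).

For (b), sum (4) over $t\le1+C^{-1}\log n$ and add $\mathbb E|B|$. For large $C$ the total is $o(n^{L+1})$. ∎

As an example, take $L=3$, all $c_l=1$ and all rates equal to $\sigma$. Without skip connections, $\rho=2\sigma^3$. With the skip blocks $(0,2)$ and $(1,3)$, a singular value decomposition of the middle block gives

$$\rho=\sigma^2\left\|\begin{pmatrix}1&2\sigma\\0&1\end{pmatrix}\right\|=\sigma^2\bigl(\sigma+\sqrt{1+\sigma^2}\bigr).$$

For uniform sampling the threshold has a closed form at every depth.

**Theorem 3** Let $G$ be as in Section 2. Sample every path independently with the same probability $\alpha q_c$, where $\alpha>0$ is fixed and

$$q_c=\Bigl(c_0c_L\,\min_{x>0}\frac1x\prod_{l=1}^{L-1}(c_l+x)\Bigr)^{-1/2}n^{-L/2}.$$

(a) Without skip connections, $\rho=\alpha$, so Theorem 1 applies for $\alpha<1$ and Theorem 2 for $\alpha>1$. For $\alpha<1$,

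$$\gamma=\prod_{l=1}^{L-1}(1+g/c_l),$$

where $g$ is the least positive root of $g=\xi\prod_{l=1}^{L-1}(c_l+g)$ and $\xi=c_0c_L\alpha^2q_c^2n^L$. For equal widths, $\gamma<\bigl(\frac{L-1}{L-2}\bigr)^{L-1}\le4$.

(b) Skip connections do not move this threshold. If $\alpha<1$, then w.h.p. $|\mathrm{cl}_{n^\beta}(B)|=O(|B|)$ for some $\beta>0$. If $\alpha>1$, then w.h.p. $\mathrm{ex}(B)$ contains a fraction $1-O(1/n)$ of all paths.

**Proof:** (a) Take equal rates with product $\alpha q_cn^{L/2}$. By Fact 2 and Lagrange inversion, $g(z)$ has radius of convergence $\max_{x>0}x/\bigl(\xi\prod_l(c_l+x)\bigr)=\alpha^{-2}$. So $\rho=\alpha$, and $\gamma=g(1)/\tau_1$ has the stated value. When all $c_l=1$, the maximum is attained at $x=1/(L-2)$, and $g(1)$ is smaller than this.

(b) If $\alpha<1$, give every skip block a small fixed rate. As this rate tends to zero, so does the change in the limit of $\|M_D\|$. We can therefore keep $\rho<1$. A path with fewer than $L$ edges then has $\pi(p)\gg q_c$. So the uniform sample can be coupled inside a sample to which Theorem 1 applies, and both have size $\Theta(n^{L/2+1})$.

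If $\alpha>1$, apply (a) to the underlying paths, which form a fraction $1-O(1/n)$ of $P$. ∎

**Corollary 1** In the model of Section 3.1, let all weights be nonzero. The following hold w.h.p. over $B$.

- If $\rho>1$, the value of every path in $P_B$ is a product of $O(\log n)$ sampled values and their reciprocals.
- If $\rho<1$, give the weights arbitrary fixed magnitudes and independent uniform signs. For all but a fraction $O(n^{-L/2})$ of the paths $r$, no algorithm that knows $B$ and adaptively reads at most $n^\beta$ sampled values guesses the sign of the value of $r$ with probability above $1/2$.

**Proof:** The first part is Theorem 2. For the second, apply Theorem 1 over $\mathbb F_2$. A run of the algorithm fixes at most $n^\beta$ linear forms in the signs. If $r$ is outside their span, its sign remains uniform. ∎

**Corollary 2** In the model of Section 3.1, let the edges carry unknown invertible maps of a common set, with no bound on its size. W.h.p. the compositions along $B$ determine, for all choices of the maps, exactly the compositions along $P_B$ if $\rho>1$. They determine only $(\gamma+o(1))|B|$ compositions if $\rho<1$.

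**Proof:** By Claim 1 the determined paths are $\mathrm{ex}(B)$. Apply Theorems 1 and 2. ∎

## 5 Conclusion

For random path sets in wide networks of fixed depth, four-path exchanges account for asymptotically all sparsely representable paths. The architecture sets the threshold through one number, its Gaussian gain. Below the threshold a sample may contain a basis path set while almost all of its representations have polynomial size. Above the threshold, logarithmic size suffices.

The case $\rho=1$, the best exponent $\beta$, and depth growing with width remain open. The results concern relations among path values, and make no claim about the convergence of $\mathcal G$-SGD.

## Appendix A

This appendix counts patterns. An occurrence is *regular* if its class has size two. Join two paths of a pattern whenever they share a regular terminal class. The connected components are called *strings*. Each string is a chain or a cycle, whose joins alternate between input ends and output ends.

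**Lemma 1** A pattern with $t$ paths and defect $j$ has at most $3j$ irregular occurrences and at most $1+8j$ strings. Its number $V_h$ of hidden vertices satisfies

$$V_h\ge\Lambda/2-t+1-j/2.\tag{6}$$

If $j=0$, the pattern is a tour whose first path is the root.

**Proof:** A class of size $\mu\ge3$ contributes $\mu-2\ge\mu/3$ to $\Lambda-2E\le j$. This gives the first bound. There are $2t$ terminal occurrences, and each input or output vertex belongs to exactly one terminal class. So there are at most $t$ such vertices, and (6) follows.

Turn each path into a polygon by identifying its two ends, which become a special corner. Glue the sides in each regular class, respecting directions. The result is a compact surface, possibly with boundary. If it is disconnected, every component contains an irregular side. So it has at most $1+3j$ components, and its Euler characteristic is at most $2+6j$.

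The surface has $t$ faces and at most $(\Lambda+3j)/2$ edges. The ordinary corners give at least $V_h$ vertices, and the special corners give one vertex for each string. If there are $S$ strings, then

$$2+6j\ \ge\ V_h+S-(\Lambda+3j)/2+t\ \ge\ S+1-2j.$$

Hence $S\le1+8j$.

If $j=0$, the glued graph is a tree, every class is regular, and there is one string. That string is a cycle, and following it from the root gives the tour. ∎

**Lemma 2** For every $\varepsilon>0$ there is $C$ such that, for all $t$ and $j$, the patterns with $t$ paths and defect $j$, up to isomorphism, have total weight at most $(\rho+\varepsilon)^t(Ct)^{C(j+1)}$.

**Proof:** **Step 1. Outlines.** Mark the root, every path with an irregular occurrence, and one path in each string. By Lemma 1 the number $u$ of marked paths is at most $2+11j$. The unmarked paths of the strings form at most $u$ maximal chains, which we call *runs*. Both ends of a run are joined to marked paths.

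The *outline* of the pattern records:

- the marked paths, their substructures, and the root;
- the irregular classes, and the terminal classes that join two marked paths;
- the length of each run, and the terminal occurrences to which its ends are joined.

There are at most $(Ct)^{C(j+1)}$ outlines. Given the outline, the pattern is determined by the substructures of the unmarked paths and a pairing of the regular interior occurrences.

**Step 2. A Gaussian upper bound.** Fix an outline and an integer $D$. For each run, form the alternating product of $M_D$ and $M_D^{\mathsf T}$ with one factor per path. The factor is $M_D$ when the run traverses the path from input to output. For each regular interior occurrence $o$ on a marked path, let $W_o$ be the corresponding block of $W$. Put

$$Y=\prod_{\text{runs}}\mathbf 1^{\mathsf T}(\text{alternating product})\mathbf 1\ \cdot\ \prod_o\mathbf 1^{\mathsf T}W_o\mathbf 1 .$$

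Expand $\mathbb EY$ by Wick's formula. It is a sum of nonnegative terms, indexed by substructures for the unmarked paths, matrix indices, and a pairing of the entries of $W$. Different patterns with this outline give different choices of substructures and pairing.

Fix one such pattern. Any assignment of indices to its hidden vertices makes the paired entries equal. Varying only the vertices that lie on no marked path gives at least $\prod c_lD$ distinct terms, where the product is over these vertices. There are at least $V_h-Lu$ of them.

Each term has a factor $\sigma_e^2/D$ for each regular interior class, and there are at most $\Lambda/2-t$ such classes. It also has a factor $c_0\sigma_e^2$ or $c_L\sigma_e^2$ for each terminal class inside a run. All other factors of the term, and of the weight $w$, belong to marked paths or to ends of runs. They amount to $C^{O(u)}$. By (6), the pattern contributes at least

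$$w\,C^{-O(u)}D^{V_h-Lu-\Lambda/2+t}\ \ge\ w\,(CD)^{-C(j+1)}.$$

So the total weight for this outline is at most $(CD)^{C(j+1)}\,\mathbb EY$.

**Step 3. Estimating $Y$.** We have

$$|Y|\le(CD)^{C(j+1)}\,\|M_D\|^{t-u}(1+\|W\|)^{Lu}.\tag{7}$$

By Fact 1 there is $C_0$ such that, for large $D$, the event $\|M_D\|\le\rho+\varepsilon/2$, $\|W\|\le C_0-1$ has probability at least $1/2$. Moving the underlying standard Gaussian vector by $\delta\sqrt D$ changes $W$ by $O(\delta)$ in norm, and $M_D$ is a fixed polynomial in $W$. By Gaussian isoperimetry, the event

$$\|M_D\|\le\rho+\varepsilon,\qquad\|W\|\le C_0$$

therefore fails with probability at most $e^{-cD}$, for some $c>0$.

On this event the last two factors of (7) are at most $(\rho+\varepsilon)^tC^{j+1}$. In general $\|M_D\|\le C(1+\|W\|)^L$. Gaussian concentration gives $\mathbb E(1+\|W\|)^{2Lt}\le C^t$ for $D\ge2Lt$. By Cauchy–Schwarz, the failure event contributes at most $e^{-cD/2}C_2^t$ to the expectation of those two factors, where $C_2$ does not depend on $D$.

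Take $D=D_0t$ with $D_0$ a large constant. This contribution is then at most $(\rho+\varepsilon)^t$. Summing over outlines proves the lemma. ∎

## Appendix B

Assume $\rho>1$, and choose $\eta>0$ with $(1-\eta)\rho>1$. We can couple independent samples $B_0,B_1,\dots,B_{3L}$ inside $B$. The sample $B_0$ has probabilities $(1-\eta)\pi$, and the others have probabilities $\eta\pi/(3L)$. Short elements and bundles are defined in the proof of Theorem 2.

**Lemma 3** There are a block $(0,l)$ and $\delta>0$ such that w.h.p. at least half of the nodes of $O^l$ carry a bundle of at least $\delta n$ input edges. Only $B_0$ and $B_1$ are used.

**Proof:** Let $k$ be a large constant, chosen in Step 4. Choose $l$ so that the $k$-tours starting in block $(0,l)$ have total weight $\tau\ge\tau_k/L$. Put $d=(1-\eta)^{2k}\tau/c_l$. By Fact 1, $d$ grows exponentially in $k$.

Fix $v\in O^l$. By Markov's inequality it suffices to find the bundle at $v$ with probability $1-o(1)$.

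**Step 1. Bridges.** A *bridge* from $x$ to $x'$ is a copy of an opened $k$-tour with base $v$, end leaves $x,x'$, and all paths in $B_0$. Its walk reduces to $(x,v)(x',v)^{-1}$, so this element is short. The reverse of a bridge is a bridge. The expected number of bridges is $(d+o(1))n_0$.

Condition on the presence of a bridge $\phi$, and count bridges $\phi'$. Let $U$ be the set of paths of $\phi'$ that occur in $\phi$. There are at most $(Ck)^{Ck}$ choices for the tour of $\phi'$, the set $U$ and its images. Suppose that $V_0$ vertices of $\phi'$, including those of $U$, have prescribed images. The expected number of completions is at most

$$C^kn^{V-V_0-(\Lambda-\Lambda(U))/2}=C^kn^{2-(V_0-\Lambda(U)/2)}.$$

If $U\ne\emptyset$, Claim 2 gives $V_0-\Lambda(U)/2\ge2$. The same holds if $U=\emptyset$ and both $x$ and $v$ are prescribed. So the expected number of $\phi'$ that share a path or their initial leaf with $\phi$ is at most $Q=(Ck)^{Ck}$.

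Now suppose that $\phi'\ne\phi$ has the same ordered ends $x,x'$. Then $V_0-\Lambda(U)/2\ge3$, by the following cases.

- If $U=\emptyset$, the three vertices $x,v,x'$ are prescribed.
- If $U\ne\emptyset$ misses the first or last path, an end leaf is prescribed in addition to the vertices of $U$.
- If $U$ contains both but is proper, it has at least two intervals.

The set $U$ cannot contain all the paths, since following them from $x$ would give $\phi'=\phi$. So the expected number of pairs of distinct bridges with the same ordered ends is $O(1)$.

**Step 2. A graph of bounded degree.** Let $\deg x$ count the bridges starting at $x$. Put $\Delta=8Q$, and call a bridge *light* if both its ends have degree at most $\Delta$. By Step 1, Markov's inequality and reversal, the expected number of light bridges is at least $(3/4-o(1))dn_0$.

Suppose that adding a path $p$ to $B_0\setminus\{p\}$ creates $X_p$ bridges. It then changes the number of light bridges by at most $(2\Delta+1)X_p$. The Efron–Stein inequality bounds the variance of this number by

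$$(2\Delta+1)^2\sum_p\mathbb E\bigl[\mathbf 1_{p\in B_0}X_p^2\bigr]\le(2\Delta+1)^2\,2kQ\,(d+o(1))n_0=O(n).$$

So w.h.p. the ends of light bridges form a simple graph on $O^0$ with at least $dn_0/4$ edges and maximum degree at most $\Delta$.

**Step 3. Disjoint stars.** While edges remain, remove a vertex of maximum degree together with its neighbours. Removing such a star with $h$ vertices destroys at most $h^2$ edges. So the squared sizes of the stars sum to at least $dn_0/4$.

Group the stars by size between consecutive powers of two, and trim those in the best group to a common size $h\le\Delta+1$. We obtain $y$ disjoint stars with

$$\frac{yh^2}{n_0}\ \ge\ \frac{d}{16\log_2(2\Delta)}.\tag{8}$$

Since $\log\Delta=O(k\log k)$, the right side tends to infinity with $k$. For fixed $k$ we have $y=\Theta(n)$. Two input edges from one star differ by a product of at most $4k$ sampled paths and inverses.

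**Step 4. Joining the stars.** Let $\ell=L-l+1\ge2$. There are $\Theta(n^{\ell-1})$ underlying tails $b$ at $v$. Independently for each, the set $\{x:(x,v)b\in B_1\}$ has exactly two elements with probability $\Theta(n^{2-\ell})$, and it is then a uniform pair. So w.h.p. we obtain at least $\kappa n_0$ independent uniform pairs, where $\kappa>0$ does not depend on $k$. For each pair, $(x,v)(x',v)^{-1}$ is a quotient of two sampled paths.

A pair joins two different stars with probability at least $(yh/n_0)^2/2$, and it then joins a uniform pair of stars. By (8), choose $k$ so that the expected number of such pairs is at least $4y$. W.h.p. the graph on the stars then has at least $2y$ uniformly random edges, so it can be coupled to contain $G(y,2/y)$.

By Fact 3, at least $y/2$ stars lie within distance $O(\log n)$ of each other. Their input edges form the required bundle. ∎

**Lemma 4** Suppose that a positive fraction of a hidden layer $O^l$ carries bundles of $\Omega(n)$ input edges. Using at most $L-1$ fresh samples, the following hold w.h.p.

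1. A positive fraction of $O^{L-1}$ carries bundles of $\Omega(n)$ output edges.
2. If $l<L-1$, then at every node of $O^{L-1}$ all output edges form a bundle.
3. If $l=1$ and at every node of $O^1$ all input edges form a bundle, then every underlying path is short.

The same statements hold with the direction of the network reversed.

**Proof:** The *mass* of a set of heads is $\sum_a\pi(a)$. The given bundles have mass $\Omega(\sqrt n)$.

Suppose that $i\le L-2$, and that each node $v$ of a set $S\subseteq O^i$ of size $\Theta(n)$ carries a bundle $\mathcal A_v$ of mass $\Omega(\sqrt n)$. Fix $u\in O^{i+1}$ and put $\nu=L-i-1\ge1$. There are $\Theta(n^\nu)$ underlying tails $b$ at $u$. Join $v$ to $b$ if a fresh sample contains $a(v,u)b$ for some $a\in\mathcal A_v$. These events are independent, and each has probability $\Omega(n^{-\nu/2})$.

Each $v$ has $\Omega(n^{\nu/2})$ neighbours with probability $1-e^{-\Omega(\sqrt n)}$. Condition on such neighbourhoods for two nodes $v,v'$. By Harris' inequality, every other node of $S$ has a neighbour in each of them with probability bounded away from zero. These events are independent for different nodes. So with probability $1-e^{-\Omega(\sqrt n)}$, any two nodes of $S$ are within distance four.

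Two nodes with a common neighbour $b$ give sampled paths ending in $b$, and $b$ cancels in their quotient. Hence

$$\mathcal A_u=\{a(v,u):v\in S,\ a\in\mathcal A_v\}$$

is a bundle. Its mass is $\Omega(n)$. By a union bound this holds for all $u\in O^{i+1}$ at once. Repeat the step until layer $L-1$ is reached.

At a node $u\in O^{L-1}$ with a bundle of mass $\mu$, call an output edge $e$ *hit* if a fresh sample contains $ae$ for some $a\in\mathcal A_u$. Edges are hit independently, each with probability at least $1-e^{-\Omega(\mu/\sqrt n)}$. If $e$ is hit, then $ae$ is short for every $a\in\mathcal A_u$. So the hit edges form a bundle.

For $\mu=\Omega(\sqrt n)$ this gives statement 1. If $l<L-1$, then $\mu=\Omega(n)$ at every $u$, and w.h.p. all output edges are hit. This gives statement 2. Under the hypothesis of statement 3 we have $l=1<L-1$, and each $\mathcal A_u$ consists of all underlying heads at $u$. So every underlying path is short.

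The argument is symmetric under reversal. ∎
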